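# A CRITICAL WIDTH FOR MULTI-STEP IMPLICIT VALUES WITH RANDOM FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contraction theorem for tabular values does not say how large a shared critic must be. We study this question for IV(τ, λ), the asymmetric backward recursion of Anonymous (2027), with a minimum over $N$ heads. The policy is fixed and updates are taken in expectation. Each head is linear in $w$ frozen, independent, nonnegative random features, such as a random ReLU layer on one-hot observations.

We prove a phase transition that is the same in **every MDP whose rollouts collide sufficiently rarely**. For large $w$, with high probability, the critic diverges from an open set of initializations below the width $(1+o(1))\,\sigma^2\rho^2/(1-\gamma)^2$, and stays bounded above it. Here $\sigma$ is the features' coefficient of variation, and $\rho$, assumed nonzero, is defined by a scalar Gaussian recursion. With one head, $\rho\ge(2\tau-1)\sqrt{2/\pi}$ for every admissible trace parameter and fragment length, whereas GAE is stable at every width. At the proposed $\tau$ and $\lambda$ with long fragments, no ensemble size makes $\rho$ vanish. The lower bound survives bias units and arbitrary bounded extra features when each target receives a fixed number of gradient steps. Centering the features removes it.

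## 1 INTRODUCTION

Anonymous (2027) replaces generalized advantage estimation (GAE; Schulman et al., 2016) by a recursion that propagates positive corrections more strongly than negative ones. That work proves that an associated tabular operator contracts for every discount. It leaves function approximation outside its theory, and uses a minimum over several critics to counter overestimation. Its experiments ask whether a small ensemble can do so without becoming too pessimistic.

The replacement puts a classical guarantee at risk: on-policy TD(λ) converges with arbitrary linearly independent features (Tsitsiklis & Van Roy, 1997). A tailored counterexample would show that this guarantee is lost, but would say little about ordinary critics. We therefore ask: *how far does tabular stability extend when neither the MDP nor the features are chosen adversarially?*

The mechanism behind the answer is simple. A critic with positive features represents a level $a$ by averaging them. This leaves a state-dependent error of size $|a|\sigma/\sqrt w$. The recursion turns that error into an apparent reward of $\rho|a|\sigma/\sqrt w$ per step, while discounting removes $(1-\gamma)a$. Both terms scale with the level, so their ratio decides stability.

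We make three contributions, all for frozen random features, a fixed policy and rarely colliding rollouts. **First**, we reduce stability at each finite width to the signs of two numbers that do not depend on the MDP. **Second**, we find the asymptotic critical width with its exact constant, and the value error above that width. The lower bound extends to gradient-trained critics that can represent every function. **Third**, we analyze the proposed $\tau$ and $\lambda$. With long fragments, a second head lowers the critical width more than tenfold, but every ensemble size leaves it quadratic in the horizon. At $\gamma=0.99$, with fragments of length at least 32, one bias-free ReLU head diverges at every width from 32 to 300.

## 2 PRELIMINARIES

Fix a finite MDP, a policy and a start distribution, for example the stationary one. They generate fragments $(s_0,r_0,\dots,s_H)$ with $|r_h|\le R$. Let $0\le\gamma<1$. The continuation factor $c_h$ is $0$ at a termination and $\gamma$ otherwise.

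**The IV recursion.** Let $1/2\le\tau<1$ and $0<\lambda_v\le1/\tau$. Put
$$\alpha=\lambda_v\tau,\qquad \beta=\lambda_v(1-\tau),\qquad \psi(t)=\max(\alpha t,\beta t),\qquad J(v,y)=v+\psi(y-v).$$
Given heads $V_1,\dots,V_N$, the common targets of IV(τ, λ) are
$$\bar V_H=\min_jV_j(s_H),\qquad \bar V_h=J\Big(\min_jV_j(s_h),\ r_h+c_h\bar V_{h+1}\Big).\tag{1}$$
The case $\tau=1/2$, $N=1$ is GAE. The *proposed weights* are $\tau=0.6$ and $\lambda_v=0.95/\tau$, so that $\alpha=19/20$ and $\beta=19/30$.

**Random-feature critics.** Let $Y\ge0$ have mean $1$, variance $\sigma^2>0$ and a finite fourth moment. Head $j$ is
$$V_j(s)=v_j^\top\phi_j(s),\qquad \phi_j(s)=w^{-1/2}\big(Y_{j,1}(s),\dots,Y_{j,w}(s)\big).$$
All the $Y_{j,i}(s)$ are independent copies of $Y$, drawn once. Up to scale, a Gaussian ReLU layer on one-hot observations has this form with $\sigma^2=\pi-1$. Throughout, $\epsilon=\sigma/\sqrt w$.

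**Critic updates.** Write $\bar{\mathbb E}$ for the average over fragments and over $h\in\{0,\dots,H-1\}$, with the features fixed. One iteration freezes the targets and takes $k$ gradient steps of size $0<\eta\le1/(1+\sigma^2)$ on each loss $\frac12\bar{\mathbb E}(V_j(s_h)-\bar V_h)^2$. We allow $k=\infty$, meaning exact least squares. The iterates are $v^{(n)}=(v_1^{(n)},\dots,v_N^{(n)})$.

**Definition 1 (Stability and divergence).** *The critic is* stable *if there are $C<\infty$ and $\kappa<1$ with $\|v^{(n)}\|\le C(\kappa^n\|v^{(0)}\|+R)$ for all $n$ and $v^{(0)}$. It* diverges upward *if, from a nonempty open set of initializations, every head's average prediction $\bar{\mathbb E}V_j(s_h)$ tends to $+\infty$ at least geometrically. Downward divergence is defined in the same way with $-\infty$.*

**Definition 2 (Collisions).** *Draw two independent fragments. The* collision probability *$q$ is the probability that their $2(H+1)$ states are not all distinct, or that either fragment contains a termination.*

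*A statement holds* typically *if for every $\delta>0$ there is $q_0>0$ such that, for every MDP, policy and start distribution with $q\le q_0$, it holds with probability at least $1-\delta$ over the features. The number $q_0$ may depend on all other parameters, including $w$.*

*Remark 1.* For DeepSea (Osband et al., 2019) of size $K>H$, started in a uniform row, every policy has $q\le5H/K$. The assumption describes state spaces that are large compared with the critic.

## 3 FROM RANDOM FEATURES TO A CRITICAL WIDTH

### 3.1 Two Growth Rates Decide Stability

Let $\mathbb E^\circ$ be the average obtained from $\bar{\mathbb E}$ by redrawing the features independently at every position and setting $c_h=\gamma$. Let $X_j=w^{-1}\sum_iY_{j,i}$, which has mean $1$ and variance $\epsilon^2$. Inside averages we omit the position $h$.

**Definition 3 (Growth rates).** *Let $\bar V^\pm$ be the targets (1) for zero rewards and predictions $V_j=\pm X_j$. Define*
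$$\Gamma_\pm=\mathbb E^\circ\big[X_1(\pm\bar V^\pm-X_1)\big].\tag{2}$$

These numbers depend neither on the MDP nor on $\eta$ and $k$.

**Theorem 4 (Criterion at every width).**

*(a) If $\Gamma_+<0$ and $\Gamma_-<0$, the critic is typically stable.*

*(b) If $\Gamma_+>0$, it typically diverges upward. If $\Gamma_->0$, it typically diverges downward.*

*(c) Fix $\mu>0$. If $\Gamma_+>0$, then among problems with nonnegative rewards and $\bar{\mathbb E}r\ge\mu R>0$, upward divergence typically occurs from $v^{(0)}=0$.*

*Proof sketch.* Rare collisions make the update close to its version with redrawn features. In that version, exchangeability forces the weights within each head to equalize, and the heads to agree. What remains is a scalar map whose growth is given by (2). Appendices A.1–A.3 give the proof. □

### 3.2 The Critical Width

**Definition 5 (Optimism rate).** *Let $M_0,\dots,M_H$ be independent, each the minimum of $N$ independent standard Gaussians. For $x\in\mathbb R$ put*
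$$y_H=M_H,\qquad y_h=J(M_h,\ y_{h+1}-x),\qquad B(x)=\frac1H\sum_{h<H}\mathbb Ey_h.\tag{3}$$
*The function $B$ is continuous and its secant slopes are at most $-\beta$. Its unique zero is the* optimism rate *$\rho$, also written $\rho_N$.*

Thus $\rho$ is the cost per step that cancels the target bias caused by unit Gaussian prediction errors.

**Theorem 6 (Sharp threshold).** *For every $\nu>0$ there is $w_0$ such that the following hold for all $w\ge w_0$ and all $\gamma\in[0,1)$.*

*(a) If $(1-\gamma)\sqrt w\ge\sigma(|\rho|+\nu)$, the critic is typically stable.*

*(b) If $(1-\gamma)\sqrt w\le\sigma(|\rho|-\nu)$, it typically diverges: upward if $\rho>0$, and downward if $\rho<0$.*

For $\rho\ne0$, the critical width as $\gamma\to1$ is therefore asymptotic to
$$w_c=\frac{\sigma^2\rho^2}{(1-\gamma)^2}.\tag{4}$$

*Proof sketch.* Hold $x=(1-\gamma)/\epsilon$ fixed. The central limit theorem gives $\Gamma_\pm/\epsilon\to\pm B(\pm x)$, and both rates are monotone in $\gamma$. See Appendix A.4. □

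**Corollary 7 (Error above the threshold).** *Fix $x>|\rho|$ and $\nu>0$. Let $\gamma=1-x\epsilon$ and let every reward equal $1$. For large $w$, typically, from every initialization, all limit points of each head's average prediction lie within a factor $1\pm\nu$ of*
$$\frac1{1-\gamma-\rho\sigma/\sqrt w}.$$

*Remark 2 (A shifted discount).* Without terminations, every policy in this problem has value $1/(1-\gamma)$, and that is also the implicit value. The critic can approximate it with relative error $\epsilon\to0$. Yet if $\rho>0$, a critic of width $4w_c$ asymptotically learns twice the correct value.

### 3.3 Richer Critics and Centering

The heads above have no bias unit and no features adapted to the task. Adding them does not remove the lower bound under gradient training.

**Theorem 8 (Extra features).** *Fix $k<\infty$, $\bar\chi<\infty$ and $\nu>0$. Replace $\phi_j$ by $(\phi_j,\chi_j/\sqrt w)$, where $\chi_j$ is any feature map, of any finite dimension, with $\|\chi_j(s)\|\le\bar\chi$. Then Theorem 6(b) still holds, with $w_0$ and $q_0$ independent of the maps $\chi_j$.*

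The factor $1/\sqrt w$ puts each extra coordinate on the same scale as a hidden unit. Taking $\chi_j=1$ gives an ordinary bias. Taking $\chi_j$ one-hot gives heads that can represent every function of the state.

*Proof sketch.* The common level grows at a rate of order $\epsilon$. The remaining weights move at a rate of order $\epsilon^2$, which is too slow to correct it. Appendix A.5 constructs an invariant region. □

**Proposition 9 (Centering).** *Replace $\phi_j$ by $(1,\phi_j-\mathbb E\phi_j)$. Then the critic is typically stable for every $w$, $\gamma$, $N$ and $k$, and all admissible $\tau$ and $\lambda_v$.*

*Remark 3.* Exact least squares depends only on the span of the features. A bias unit therefore suffices when $k=\infty$, so the restriction $k<\infty$ in Theorem 8 is necessary.

## 4 TRACES AND MINIMUM ENSEMBLES

**Proposition 10 (Dependence on the estimator).**

*(a) For every admissible $\lambda_v$ and every $H$, we have $\rho_1\ge(2\tau-1)\sqrt{2/\pi}$.*

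*(b) The sequence $\rho_N$ is strictly decreasing, so it vanishes for at most one $N$.*

*(c) For GAE, $\rho_1=0$, and $\Gamma_\pm<0$ at every width and discount.*

By (a), no trace length removes the quadratic requirement for one head when $\tau>1/2$. By (b) and (c), taking a minimum over several GAE heads creates such a requirement.

**Theorem 11 (No ensemble size balances the proposed weights).** *At the proposed weights, for all sufficiently large $H$,*
$$\rho_1>0.159,\qquad 0.009<\rho_2<0.046,\qquad \rho_N<0\quad(N\ge3).$$

*Proof sketch.* Jensen's inequality bounds $\rho$ from below. A Gaussian variance bound for (3) limits the error in that inequality and bounds $\rho$ from above. See Appendix A.6. □

*Remark 4.* Below the critical width, one or two heads diverge upward, and three or more diverge downward. The second head reduces (4) by a factor of more than ten. This agrees qualitatively with the ablation on Empty-16×16 in Anonymous (2027), where two heads outperform one and larger ensembles become conservative.

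The instability also occurs at commonly used widths.

**Proposition 12 (An explicit range).** *Take ReLU features, the proposed weights, $N=1$, $\gamma=0.99$ and $H\ge32$. Then $\Gamma_+>0$ for every $32\le w\le300$, so Theorem 4(b) and (c) apply.*

## 5 RELATED WORK

**Implicit values and asymmetric updates.** Asymmetric TD errors go back to Mihatsch & Neuneier (2002), and implicit values to Kostrikov et al. (2022). The multi-step contraction theorems of Anonymous (2027) and Ghanem & Ghogho (2026) do not model function approximation. Köse & Ruszczyński (2020) give sufficient conditions for convergence of linear risk-averse TD learning.

**Overestimation and ensembles.** The closest idea is that of Thrun & Schwartz (1993): maximization turns approximation noise into a bias that can overwhelm discounting. Fujimoto et al. (2018) counter it with a minimum. Lan et al. (2020) show that the number of heads controls the sign of the bias. The calculations of Thrun & Schwartz and Lan et al. prescribe the size of the noise. Here the learned weights produce the noise, and the resulting feedback gives divergence and a sharp width threshold. Ghasemipour et al. (2022) analyze shared pessimistic targets for infinitely wide networks.

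**Divergence with function approximation.** Baird (1995) constructs an off-policy counterexample. Chelu et al. (2022) discuss on-policy examples caused by nonuniform weighting or bootstrapping. Brandfonbrener & Bruna (2020) obtain divergence on a broad class of chains using a specially constructed nonlinear approximator. Achiam et al. (2019) and Yue et al. (2023) relate divergence of Q-learning to the network's kernel. Bhatt et al. (2019) stabilize off-policy TD by recentering features, which is the idea used in Proposition 9. Brellmann et al. (2024) give precise random-feature asymptotics for regularized LSTD. We know of no earlier sharp width threshold for on-policy divergence with random features.

## 6 CONCLUSION AND LIMITATIONS

For wide critics with independent nonnegative features and rarely colliding rollouts, IV(τ, λ) stays bounded above the width (4) and can diverge below it. Traces and ensembles change the constant $\rho$, while centering removes the requirement.

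The results concern frozen features, a fixed policy and expected gradient updates. They do not cover trained hidden layers, adaptive optimizers, features correlated across states, or the two-critic estimator IQ(τ, λ). The matching upper bound is not proved for the richer critics of Theorem 8, and we do not compute $q_0$ or $w_0$. Nothing here contradicts the tabular theorems of Anonymous (2027) or implies that its experiments diverged.

## A UPDATE MAPS AND PROOFS

Constants $C$ may change from line to line and never depend on the MDP. We have
$$J(v,y)=\max_{c\in\{\alpha,\beta\}}\{(1-c)v+cy\}.$$
Thus $J$ is positively homogeneous and commutes with adding a constant to both arguments. Its slopes lie in $[0,1-\beta]$ in $v$, and in $[\beta,\alpha]$ in $y$. Backward induction gives the following bound.

**(L)** Changing every prediction by at most $e$, and every reward by at most $e'$, changes each target by at most $e+He'$.

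### A.1 Redrawing the Features

One iteration is the map $\widehat T$ given by
$$v_j^+=v_j+P_k(\widehat\Sigma_j)\,g_j,\qquad \widehat\Sigma_j=\bar{\mathbb E}\,\phi_j\phi_j^\top,\qquad g_j=\bar{\mathbb E}\,\phi_j(\bar V-V_j).\tag{5}$$
Here $P_k(\Sigma)=\eta\sum_{i<k}(I-\eta\Sigma)^i$ and $P_\infty(\Sigma)=\Sigma^{-1}$. Let $T$ be the same map with $\mathbb E^\circ$ in place of $\bar{\mathbb E}$. With $u=\mathbf 1/\sqrt w$,
$$\mathbb E^\circ\phi_j=u,\qquad \Sigma:=\mathbb E^\circ\phi_j\phi_j^\top=uu^\top+\epsilon^2I.$$

**Lemma 13.** *Let $F$ be a function of a fragment's rewards, continuation factors and features, with $|F|\le CG$, where $G=1+\sum_{j,h}\|\phi_j(s_h)\|^2$. Then the mean square of $\bar{\mathbb E}F-\mathbb E^\circ F$ over the features is at most $C'q$. Moreover, for every $\zeta>0$, typically*
$$\|\bar{\mathbb E}\phi_j-u\|\le\zeta\quad\text{and}\quad\|\widehat Tv-Tv\|\le\zeta(\|v\|+R)\quad\text{for all }j\text{ and }v.$$

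*Proof.* Given any fragment, $G$ has bounded second moment because $\mathbb EY^4<\infty$. On a fragment with distinct states and no termination, fixed and redrawn features give $F$ the same law. The bias of $\bar{\mathbb E}F$ is therefore $O(q)$.

Its variance is the average, over two independent fragments, of the covariance of their values of $F$. This covariance is bounded, and it vanishes when the fragments share no state. The variance is therefore also $O(q)$.

Chebyshev's inequality now controls $\bar{\mathbb E}\phi_j$ and $\widehat\Sigma_j$. For $g_j$, replace the rewards by $tr_h/R$, or by zero if $R=0$. The resulting function of $(v,t)$ is positively homogeneous. By (L), it is Lipschitz with constant $C\bar{\mathbb E}G$, which Markov's inequality bounds with high probability. Its redrawn version is also Lipschitz.

Apply Chebyshev's inequality on a sufficiently fine finite net of the unit sphere in $\mathbb R^{Nw+1}$, and then set $t=R$. This bounds the error in $g_j$ by an arbitrarily small multiple of $\|v\|+R$. Finally, $P_k$ is continuous at the invertible matrix $\Sigma$, and the redrawn version of $g_j$ is $O(\|v\|+R)$. □

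### A.2 Collapse to One Dimension

Write $v_j=a_ju+v_j^\perp$ and $\phi_j=X_ju+\phi_j^\perp$, with both remainders orthogonal to $u$. The matrix $P_k(\Sigma)\Sigma$ acts as a scalar $\ell_1\in(0,1]$ on $u$, and as a scalar $\ell_2\in(0,1]$ on its complement. Hence $T$ takes the form
$$a_j^+=(1-\ell_1)a_j+\ell_1\frac{\mathbb E^\circ[X_j\bar V]}{1+\epsilon^2},\qquad (v_j^\perp)^+=(1-\ell_2)v_j^\perp+\ell_2\frac{\mathbb E^\circ[\phi_j^\perp\bar V]}{\epsilon^2}.\tag{6}$$

**Lemma 14.** *There are $K_0>0$ and $\kappa<1$, independent of the rewards, such that*
$$D(v)=\max_{i,j}|a_i-a_j|+K_0\max_j\|v_j^\perp\|$$
*satisfies $D(Tv)\le\kappa D(v)$.*

*Proof.* Fix a position $h$. Let $\widetilde V_h$ be the target obtained by deleting $v_j^\perp$ from head $j$ at that position only. It depends on the vector $\phi_j$ at position $h$ only through $X_j$. Exchangeability of the coordinates gives $\mathbb E[\phi_j^\perp\mid X_j]=0$, and all other inputs are independent of this vector. Thus $\mathbb E[\phi_j^\perp\widetilde V_h]=0$.

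Also $|\bar V_h-\widetilde V_h|\le(1-\beta)|\langle v_j^\perp,\phi_j^\perp\rangle|$. Testing against a unit vector and using Cauchy–Schwarz gives
$$\|\mathbb E^\circ[\phi_j^\perp\bar V]\|\le(1-\beta)\epsilon^2\|v_j^\perp\|.$$
By (6), $\|(v_j^\perp)^+\|\le(1-\ell_2\beta)\|v_j^\perp\|$.

Next suppose that every $v_j^\perp$ is zero. Now let $\widetilde V_h$ be the target obtained by replacing $a_i$ and $a_j$ by their average, at position $h$ only. Symmetry gives $\mathbb E[(X_i-X_j)\widetilde V_h]=0$. Moreover,
$$|\bar V_h-\widetilde V_h|\le\tfrac12(1-\beta)|a_i-a_j|\max(X_i,X_j),\qquad |X_i-X_j|\max(X_i,X_j)\le X_i^2+X_j^2.$$
By (6), $|a_i^+-a_j^+|\le(1-\ell_1\beta)|a_i-a_j|$.

For general $v$, the Lipschitz property of $T$ adds at most $C\max_j\|v_j^\perp\|$ to this bound. Choose $K_0>C/(\ell_2\beta)$. □

### A.3 The Criterion: Proof of Theorem 4

On the line $v_1=\dots=v_N=au$, the map $T$ acts as a scalar map $\Lambda(a)$. Its zero-reward version is $\Lambda_0(a)=\Lambda_\pm a$ for $\pm a\ge0$, where
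$$\Lambda_\pm=1+\frac{\ell_1\Gamma_\pm}{1+\epsilon^2}.$$
Since $\pm\bar V^\pm\ge0$, we have $\Lambda_\pm\ge0$. By (L), $|\Lambda-\Lambda_0|\le HR$.

Put $a=a_1$, and note that $|a|+D(v)$ is a norm on $v$. By Lemmas 13 and 14, for any prescribed $\zeta>0$ the actual iteration typically satisfies
$$D^+\le\kappa D+\zeta(|a|+D+R),\qquad |a^+-\Lambda(a)|\le CD+\zeta(|a|+D+R).\tag{7}$$
Choose $K_1\ge2$ with $C+K_1\kappa\le K_1(1+\kappa)/2$.

**(a)** The norm $W=|a|+K_1D$ obeys
$$W^+\le\Big[\max\Big(\Lambda_+,\Lambda_-,\frac{1+\kappa}2\Big)+(1+K_1)\zeta\Big]W+\big(H+(1+K_1)\zeta\big)R.$$
For small $\zeta$ the bracket is below one, which proves stability.

**(b)** Suppose $\Gamma_+>0$. Put $b=(\Lambda_+-1)/2$ and $U=a-K_1D$. If $U\ge0$, then $a\ge U$ and $a\ge2D$. For small $\zeta$, (7) gives
$$U^+\ge(1+b)U+\big[\Lambda(a)-\Lambda_0(a)-(1+K_1)\zeta R\big].\tag{8}$$
The bracket is at least $-(H+1)R$. Hence $U$ grows geometrically from the nonempty open set $\{U>(H+1)R/b\}$. Along these orbits,
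$$\bar{\mathbb E}V_j\ge a_j-\zeta\|v\|\ge a/4\ge U/4.$$
If $\Gamma_->0$, the same argument applies with $U=-a-K_1D$.

**(c)** Nonnegative rewards raise $\bar V_h$ by at least $\beta r_h$. Thus $\Lambda-\Lambda_0\ge\ell_1\beta\mu R/(1+\epsilon^2)$. For small $\zeta$, the bracket in (8) is at least a positive multiple of $R$. Geometric growth then starts from $U=0$. □

### A.4 Large Width: Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Write $X_j=1+\epsilon f_j$, $\bar V_h^\pm=\pm1+\epsilon y_h$ and $x=(1-\gamma)/\epsilon$. Let $m_h=\min_j(\pm f_j)$ at position $h$. With redrawn features, (1) and (2) become
$$y_H=m_H,\qquad y_h=J(m_h,\ \gamma y_{h+1}\mp x),\qquad \frac{\Gamma_\pm}\epsilon=\pm\mathbb E^\circ y\pm\epsilon\,\mathbb E^\circ[f_1y]-\epsilon.\tag{9}$$

Fix $x>0$ and let $w\to\infty$, so that $\gamma\to1$. The variables $f_j$ converge in law to independent standard Gaussians. Each $y_h$ is a continuous function of them and of $\gamma$, and is bounded in $L^2$. Its mean therefore converges, and
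$$\Gamma_\pm/\epsilon\longrightarrow\pm B(\pm x).$$
This limit has the sign of $\pm\rho-x$.

Since $\pm\bar V^\pm\ge0$ and $J$ is monotone, backward induction shows that $\pm\bar V_h^\pm$ is nondecreasing in $\gamma$. So is $\Gamma_\pm$. It therefore suffices to use $x=|\rho|+\nu$ for (a), and $x=|\rho|-\nu$ for (b), which is vacuous unless this number is positive. Theorem 4 completes the proof. In case (b) we also obtain $\Gamma_{\operatorname{sign}\rho}\ge2b_0\epsilon$ for some $b_0>0$ independent of $w$ and $\gamma$. □

*Proof of Corollary 7.* For large $w$, both growth rates are negative. The map $\Lambda$ is continuous and nondecreasing, and $\Lambda(a)>a$ for $a\le0$.

For $a>0$, homogeneity identifies $\Lambda(a)/a$ with the image of $1$ under the constant reward $1/a$. This ratio decreases strictly from $+\infty$ to $\Lambda_+<1$. Hence $\Lambda$ has a unique fixed point $a_*$, and
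$$|\Lambda(a)-a_*|<|a-a_*|\qquad(a\ne a_*).\tag{10}$$

A constant reward $t\epsilon$ replaces $x$ by $x-t$ in the upper-sign case of (9). For fixed $t>0$ with $t\ne x-\rho$, and large $w$, the sign of $\Lambda(a)-a$ at $a=1/(t\epsilon)$ is therefore that of $\rho-x+t$. It follows that $1/(a_*\epsilon)\to x-\rho$, that is, $a_*(1-\gamma-\rho\epsilon)\to1$.

Now fix $w$. All orbits eventually lie in a fixed ball, so (7) eventually gives $D=O(\zeta)$ and $|a^+-\Lambda(a)|=O(\zeta)$. Within that ball, (10) holds with a uniform margin outside any neighborhood of $a_*$. Thus $\limsup_n|a^{(n)}-a_*|\to0$ as $\zeta\to0$. Each head's average prediction eventually differs from $a$ by $O(\zeta)$. □

### A.5 Changing the Features: Proofs of Theorem 8 and Proposition 9

*Proof of Theorem 8.* Take $\pm$ to be the sign of $\rho$. In this proof, implied constants are also independent of $w$, $\gamma$ and the maps $\chi_j$. Write $\|\cdot\|_2$ for the $L^2$ norm over fragments at a given position.

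Since $0<x\le|\rho|$, the variables $y_h$ in (9) are uniformly bounded in $L^2$. Lemma 13 and Appendix A.4 show that typically, at every position,
$$\|X_j-1\|_2=O(\epsilon),\qquad \|\bar V^\pm\mp X_j\|_2=O(\epsilon),$$
and the second-moment matrix of $\phi_j^\perp$ has operator norm $O(\epsilon^2)$. They also show that typically
$$|\bar{\mathbb E}X_j-1|\le\epsilon^2,\qquad \bar{\mathbb E}\big[X_1(\pm\bar V^\pm-X_1)\big]\ge b_0\epsilon.$$

Collect $v_j^\perp$ and the extra weights into a vector $z_j$. Its features $(\phi_j^\perp,\chi_j/\sqrt w)$ have a second-moment matrix of norm $O(\epsilon^2)$. In the coordinates $(a_j,z_j)$, therefore,
$$\widehat\Sigma_j=\operatorname{diag}(1,0)+O(\epsilon),\qquad P_k(\widehat\Sigma_j)=\operatorname{diag}(\ell,k\eta I)+O(\epsilon),$$
where $\ell=1-(1-\eta)^k\in(0,1]$.

Put $a=a_1$, $\Delta=\max_j|a_j-a|$ and $p=\max_j\|z_j\|$. Consider the region
$$\pm a>0,\qquad \Delta\le\epsilon^{3/2}|a|,\qquad p\le\epsilon^{3/4}|a|,\qquad R\le\epsilon^{3/2}|a|,$$
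which has nonempty interior. There $\|V_j-aX_j\|_2=O(\epsilon^{3/2}|a|)$. By (L), also $\|\bar V-|a|\bar V^\pm\|_2=O(\epsilon^{3/2}|a|)$.

The residual $e_j=\bar V-V_j$ thus has norm $O(\epsilon|a|)$. The two blocks of $g_j$ are $O(\epsilon|a|)$ and $O(\epsilon^2|a|)$. Equation (5) gives
$$a_j^+=a_j+\ell\,\bar{\mathbb E}[X_je_j]+O(\epsilon^2|a|),\qquad p^+\le p+O(\epsilon^2|a|).$$
For small $\epsilon$ this has three consequences.

1. We have $\pm\bar{\mathbb E}[X_1e_1]\ge(b_0\epsilon-O(\epsilon^{3/2}))|a|$. Hence $\pm a^+\ge(1+\ell b_0\epsilon/2)|a|$.
2. We have $p^+\le\epsilon^{3/4}(1+O(\epsilon^{5/4}))|a|\le\epsilon^{3/4}|a^+|$.
3. We have $\bar{\mathbb E}[X_je_j]=\bar{\mathbb E}\bar V-a_j+O(\epsilon^{7/4}|a|)$, and the first term is common to all heads. Hence $\Delta^+\le(1-\ell)\Delta+O(\epsilon^{7/4}|a|)\le\epsilon^{3/2}|a|$.

The region is therefore invariant, and $|a|$ grows geometrically in it. Every head's average prediction is $a(1+O(\epsilon^{3/2}))$. □

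*Proof of Proposition 9.* Repeat Appendices A.1–A.3 with $u$ equal to the bias coordinate and $X_j\equiv1$. The remaining features have mean zero and covariance $\epsilon^2I$, which is what Lemma 14 needs. The factor $\mathbb EX_j^2=1+\epsilon^2$ becomes $1$. For $h<H$, the recursion gives $0\le\pm\bar V_h^\pm\le1-\beta(1-\gamma)$. Both growth rates are therefore negative. □

### A.6 The Optimism Rate: Proofs of Proposition 10 and Theorem 11

Put $A=\lambda_v/2$ and $\theta=2\tau-1$, so that $\psi(t)=A(t+\theta|t|)$.

*Proof of Proposition 10.* (a) A standard Gaussian $Z$ satisfies $\mathbb E|Z-t|\ge\sqrt{2/\pi}$ for all $t$. For $N=1$, independence in (3) gives
$$\mathbb Ey_h\ge A\big(\mathbb Ey_{h+1}-x+\theta\sqrt{2/\pi}\big),\qquad \mathbb Ey_H=0.$$
Hence $B(\theta\sqrt{2/\pi})\ge0$.

(b) Adding a head can only lower each $M_h$, and so each $y_h$. It lowers $y_{H-1}$ by at least $\beta$ times the decrease in $M_H$, which has positive mean. Thus $B(x)$ decreases strictly for every $x$.

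(c) Here $\psi(t)=At$, so $B(0)=0$ and $\Gamma_-=\Gamma_+$. Put $d_h=\bar V_h^+-X_1$. Then $d_H=0$, and $\mathbb Ed_h=A(\gamma\mathbb Ed_{h+1}-(1-\gamma))<0$ for $h<H$. Therefore $\Gamma_+=\mathbb E^\circ d-A\epsilon^2<0$. □

*Proof of Theorem 11.* The bound on $\rho_1$ follows from Proposition 10(a). By Proposition 10(b), it remains to treat $N=2$ and $N=3$.

**Passing to long fragments.** Since $\alpha<1$, the recursion (3) has a stationary solution on an infinite sequence. The finite solution differs from it by $O(\alpha^{H-h})$ in $L^1$. Thus $B$ converges pointwise as $H\to\infty$. Its slopes are at most $-\beta$, so its zero converges too. It suffices to prove the strict inequalities for the limiting zero $\rho$. Let $y$ have the stationary law at $x=\rho$, so that $\mathbb Ey=0$.

**The variance of $y$.** Unrolling $J$ writes $y$ as a supremum of affine functions of the $M_h$. Their coefficients are $(1-t_h)\prod_{i<h}t_i$, with $t_i\in\{\alpha,\beta\}$. Put $S=(1-\beta)/(1+\beta)=11/49$. Since $(1-t)^2+t^2S\le S$ for $t\in[\beta,1]$, the squared coefficients sum to at most $S$.

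Each $M_h$ is a 1-Lipschitz function of its own Gaussian vector, so $y$ is $\sqrt S$-Lipschitz in the Gaussians. The Gaussian Poincaré inequality says that an $L$-Lipschitz function of independent standard Gaussians has variance at most $L^2$ (Boucheron et al., 2013, Section 3.7). Applying it to finite truncations gives $\operatorname{Var}y\le11/49$.

**Locating $\rho$.** Let $Z_N$ be the maximum of $N$ independent standard Gaussians, and put
$$F(t)=\mathbb E\psi(Z_N+t)-\mathbb EZ_N.$$
Stationarity gives $\mathbb EF(y-\rho)=0$. The function $F$ is convex, with $\beta\le F'\le\alpha$.

The density of $Z_N$ is $N\Phi'\Phi^{N-1}$, where $\Phi$ is the Gaussian distribution function. It is log-concave, with maximum about $0.487$ (near $0.506$) for $N=2$, and about $0.540$ (near $0.765$) for $N=3$. Hence $F''\le0.55(\alpha-\beta)$. Jensen's inequality and Taylor's theorem give
$$0\ \ge\ F(-\rho)\ \ge\ -\tfrac12\cdot0.55\cdot\tfrac{19}{60}\cdot\tfrac{11}{49}\ >\ -0.02.\tag{11}$$
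On the other hand,
$$F(0)=-(1-\alpha)\,\mathbb EZ_N+(\alpha-\beta)\int_{-\infty}^0\Phi(t)^N\,dt.$$

For $N=2$, the mean is $1/\sqrt\pi$ and the integral is $(\sqrt2-1)/(2\sqrt\pi)$. Thus $0.0087<F(0)<0.0088$. By (11), $F(0)-F(-\rho)\in(0.0087,0.0288)$. The bounds on $F'$ give $0.009<\rho<0.046$.

For $N=3$, the mean is $3/(2\sqrt\pi)$, and the integral is at most half its value for $N=2$. Thus $F(0)<-0.023<F(-\rho)$, and so $\rho<0$. □

### A.7 The Explicit Range: Proof of Proposition 12

Write $X_1=1+\epsilon f$ and $m=\inf_t\mathbb E|f-t|$. Put $d_h=\bar V_h^+-X_1$, so that $d_H=0$ and $d_h=\psi(\gamma\bar V_{h+1}^+-X_1)$. Independence gives
$$\mathbb Ed_h\ge A\big(\gamma\mathbb Ed_{h+1}-(1-\gamma)+\theta\epsilon m\big).$$
Given the later features, $d_h$ is $\alpha\epsilon$-Lipschitz in $f$, so $|\mathbb E[fd_h]|\le\alpha\epsilon$. Since $\Gamma_+=\mathbb E^\circ[(1+\epsilon f)d]$, we obtain
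$$\Gamma_+\ge L_H\big(\theta\epsilon m-(1-\gamma)\big)-\alpha\epsilon^2,\qquad L_H=\frac AH\sum_{n=1}^H\frac{1-(A\gamma)^n}{1-A\gamma}.\tag{12}$$
For $A=19/24$, $\gamma=0.99$ and $H\ge32$,
$$L_H\ge\frac A{1-A\gamma}\Big(1-\frac{A\gamma}{32(1-A\gamma)}\Big)>3.2.$$

It remains to bound $m$. A standardized ReLU variable $\xi$ has $\mathbb E\xi^4=5.40\ldots<6$. For an independent copy $\xi'$,
$$|\mathbb Ee^{it\xi}|^2=\mathbb E\cos\big(t(\xi-\xi')\big)\le1-t^2+\tfrac34t^4.$$
Hence $|\mathbb Ee^{isf}|\le\exp\big(-\frac{s^2}2(1-\frac{3s^2}{4w})\big)$. For $0\le s\le\sqrt w$, concavity of $1-e^{-t}$ gives
$$1-|\mathbb Ee^{isf}|\ge1-e^{-s^2/2}-\frac{3s^2}{4w}.$$
Using $|t|=\frac2\pi\int_0^\infty(1-\cos st)\,s^{-2}\,ds$, we find
$$m\ge\frac2\pi\int_0^{\sqrt w}\frac{1-|\mathbb Ee^{isf}|}{s^2}\,ds\ge\sqrt{\frac2\pi}-\frac7{2\pi\sqrt w}\ge0.797-0.762\,\epsilon.$$
Consequently,
$$3.2\big(\theta\epsilon m-0.01\big)-\alpha\epsilon^2\ge0.51\epsilon-1.44\epsilon^2-0.032.$$
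The right side is concave and is positive at $\epsilon=0.084$ and at $\epsilon=0.26$. For $32\le w\le300$, the value $\epsilon=\sqrt{(\pi-1)/w}$ lies between these two points. In particular $\theta\epsilon m-0.01>0$, so (12) and $L_H>3.2$ give $\Gamma_+>0$. □
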